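# A characterization of strongly convergent mean value algorithms for monotone inclusion problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We study projection and contraction algorithms for monotone inclusions in real Hilbert spaces in which each step starts from a convex combination of all earlier outputs, with weights fixed in advance. This class contains Mann's mean value process and Halpern's iteration for averaged mappings, as well as a relaxed inertial method of Tan and Qin. For weight matrices with pairwise distinct rows, we give three explicit conditions that are necessary and sufficient for strong convergence on every solvable problem. The first two characterize convergence in finite dimension. When all three hold, the limit is the solution nearest to a fixed average of the iterates, so every strongly convergent method in the class has an anchor. We also characterize the weights that give R-linear convergence on every strongly monotone problem, and we prove that no weights in the class have both properties. A weaker form of this incompatibility is proved for signed weights under a sign condition and a growth condition.

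**Keywords** Monotone inclusion · Mean value iteration · Projection and contraction method · Strong convergence · Linear convergence

**Mathematics Subject Classification** 47H05 · 47J25 · 47J26 · 65K15

## 1 Introduction

The purpose of this paper is to determine which ways of averaging past iterates make a splitting algorithm converge in norm, and what this costs in speed. We consider the problem

$$\text{find } x^*\in\mathcal H \text{ such that } 0\in(A+B)x^*, \tag{1.1}$$

where $\mathcal H$ is a real Hilbert space, $A$ is monotone and Lipschitz continuous, and $B$ is maximal monotone. Its solution set is denoted by $\Omega$.

The projection and contraction method [1, 2] maps a point $u_n$ to a point $q_n$ by a forward-backward step followed by a relaxed projection. Tan and Qin [3] recently combined it with three rules for choosing $u_n$:

$$u_n=s_n+\zeta(s_n-s_{n-1}),\qquad s_{n+1}=(1-\varphi)s_n+\varphi q_n, \tag{1.2}$$

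$$u_n=s_n+\zeta(s_n-s_{n-1}),\qquad s_{n+1}=(1-\varphi)u_n+\varphi q_n, \tag{1.3}$$

$$u_n=(1-\beta_n)\big(s_n+\zeta_n(s_n-s_{n-1})\big),\qquad s_{n+1}=(1-\varphi)u_n+\varphi q_n. \tag{1.4}$$

For suitable parameters, they showed that (1.2) and (1.3) converge weakly, and R-linearly when $B$ is strongly monotone. Rule (1.4) converges strongly, but they obtained no linear rate for it. They suggested that the modifications which secure strong convergence may obstruct such a rate [3, Remark 4.1(i)].

To examine this suggestion, one needs a class of methods that contains both kinds of behavior. The parameter condition for (1.2) in [3] is $1/\varphi-1-\varphi\zeta(1+\zeta)>0$. Its left side equals $(1-\lambda)(1+\varphi\zeta)/\varphi$ with $\lambda=\varphi(1+\zeta)$, while (1.2) gives

$$u_{n+1}=(1-\lambda)s_n+\lambda q_n. \tag{1.5}$$

So the condition says exactly that the inertial point is a proper convex combination of $s_n$ and $q_n$. This leads to the general rule

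$$u_n=\sum_{i=0}^{n-1}\pi_{n,i}\,q_i,\qquad \pi_{n,i}\ge0,\qquad \sum_{i=0}^{n-1}\pi_{n,i}=1, \tag{1.6}$$

which is the mean value process introduced by Mann [4] in 1953.

For general weights, Combettes and Pennanen [5] and Combettes and Glaudin [6] gave sufficient conditions for weak convergence, with strong convergence under further assumptions on the problem. Contreras and Cominetti [7] studied residual bounds. Strong convergence on all problems has been decided for particular families. For Halpern's weights and averaged mappings, the conditions $\beta_n\to0$ and $\sum\beta_n=\infty$ are necessary [8] and sufficient [9]. Counterexamples are known for the Krasnosel'skiĭ iteration [10], the proximal point algorithm [11] and alternating projections [12], and more recently for Cesàro means of firmly nonexpansive iterates [13] and for FISTA [14]. To our knowledge, no necessary and sufficient condition was available for the general process.

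Our contributions, all for weights fixed in advance, are as follows.

(i) For weights (1.6) with pairwise distinct rows, we characterize strong convergence on all solvable problems, and also convergence on all finite-dimensional ones (Theorem 3.2).

(ii) We show that every such strongly convergent method converges to $P_\Omega(\sum_i\alpha_iq_i)$, where the probability vector $(\alpha_i)$ is computed from the weights alone (Theorem 3.1).

(iii) We characterize the weights (1.6) that give R-linear convergence on all strongly monotone problems (Theorem 4.1).

(iv) We confirm the suggestion of [3] for the whole class (1.6). A method that converges strongly on all solvable problems has non-summable errors on a linear equation in one unknown (Theorem 4.2). Theorem 4.3 is a weaker version for a class of signed weights.

Section 2 develops the required properties of weight matrices. Section 3 treats strong convergence and Section 4 treats R-linear convergence. Section 5 applies the criteria to concrete methods, and Section 6 concludes.

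## 2 Preliminaries

We write $\to$ and $\rightharpoonup$ for strong and weak convergence, and $P_C$ for the metric projection onto $C$. We use the following standard facts (see [15]).

- The sum $A+B$ in (1.1) is maximal monotone. Hence its graph is sequentially weak-strong closed, and $\Omega$ is closed and convex.
- Every monotone set is contained in the graph of a maximal monotone operator.
- The map $B\mapsto2(I+B)^{-1}-I$ is a bijection from the maximal monotone operators onto the nonexpansive self-maps of $\mathcal H$ (Minty).
- A Lipschitz map from a subset of $\mathcal H$ into $\mathcal H$ extends to $\mathcal H$ with the same constant (Kirszbraun).

**Definition 2.1** A *weight matrix* is a real array $\Pi=(\pi_{n,i})_{n\ge1,\,i\ge0}$ with $\pi_{n,i}=0$ for $i\ge n$ and all row sums equal to one. Its *influence coefficients* are

$$h_{n,i}=0\ \ (n<i),\qquad h_{i,i}=1,\qquad h_{n,i}=\sum_{j<n}\pi_{n,j}h_{j,i}\ \ (n>i).$$

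In particular, $h_{n,0}=1$. If vectors satisfy $q_n=\sum_i\pi_{n,i}q_i-d_n$ for $n\ge1$, then induction gives

$$q_n=q_0-\sum_{i=1}^nh_{n,i}d_i. \tag{2.1}$$

We write $\Pi\ge0$ when all entries are nonnegative. In that case, consider the Markov chain that moves from $n\ge1$ to $i$ with probability $\pi_{n,i}$ and stops at $0$. (Chains of this kind were used to bound residuals in [16].) Let $\mathbb P_n$ and $\mathbb E_n$ refer to the chain started at $n$. Then $h_{n,i}$ is the probability of visiting $i$.

Let $I_N$ be the first state visited in $\{0,\dots,N\}$. If $n>N$, let $J_N$ be the state just before it. Then

$$\mathbb P_n(J_N=j,\ I_N=i)=h_{n,j}\pi_{j,i},\qquad i\le N<j. \tag{2.2}$$

**Lemma 2.1** *Let $\Pi\ge0$. If real numbers satisfy $\phi_j\le\sum_i\pi_{j,i}\phi_i+r_j$ for all $j>N$, then $\phi_n\le\mathbb E_n\phi_{I_N}+\sum_{j>N}h_{n,j}r_j$ for all $n$.*

*Proof* The asserted upper bound equals $\phi_n$ for $n\le N$ and satisfies the recursion with equality for $n>N$. The claim follows by induction. □

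For $\Pi\ge0$, a diagonal argument gives an infinite set $S\subset\mathbb N$ such that $h_i:=\lim_{n\in S}h_{n,i}$ exists for every $i$. Define

$$\alpha_i^N=h_i-\sum_{i<j\le N}h_j\pi_{j,i}\quad(i\le N),\qquad \alpha_i=h_i-\sum_{j>i}h_j\pi_{j,i}. \tag{2.3}$$

In potential theory, $(\alpha_i)$ is the charge in the Riesz decomposition of $(h_i)$; see [17]. One may think of $\alpha_i$ as the probability that the chain arrives from infinity by a single jump to $i$.

**Lemma 2.2** *Let $\Pi\ge0$ and let $S$ be as above.*

*(i) $\alpha_i^N=\lim_{n\in S}\mathbb P_n(I_N=i)$. Hence $(\alpha_i^N)_{i\le N}$ is a probability vector, $h_i\ge\alpha_i^N\downarrow\alpha_i\ge0$, and $\sum_i\alpha_i\le1$.*

*(ii) For vectors as in (2.1), $\sum_{i\le N}\alpha_i^Nq_i=q_0-\sum_{j=1}^Nh_jd_j$.*

*(iii) If $\sum_n\pi_{n,i}<\infty$, then $\alpha_i=0$.*

*(iv) If $S=\mathbb N$, then $\sum_i\alpha_i$ is either $0$ or $1$.*

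*Proof* For $i\le N<n$, splitting a visit to $i$ according to the preceding state gives $\mathbb P_n(I_N=i)=h_{n,i}-\sum_{i<j\le N}h_{n,j}\pi_{j,i}$. This proves (i).

By the Markov property and (i), $h_j=\sum_{i\le N}\alpha_i^Nh_{i,j}$ for $j\le N$. Together with (2.1), this proves (ii). By (2.2), $\alpha_i^N\le\sum_{j>N}\pi_{j,i}$, which proves (iii).

For (iv), put $\gamma=1-\sum_j\alpha_j$. For $i\le N\le M$, the Markov property gives

$$\alpha_i^N=\sum_{j\le M}\alpha_j^M\,\mathbb P_j(I_N=i)\ge\alpha_i+\sum_{j\le M}(\alpha_j^M-\alpha_j)\,\mathbb P_j(I_N=i).$$

As $M\to\infty$, each nonnegative coefficient $\alpha_j^M-\alpha_j$ tends to zero, while their sum tends to $\gamma$. Since $S=\mathbb N$, we also have $\mathbb P_j(I_N=i)\to\alpha_i^N$ as $j\to\infty$. Thus $\alpha_i^N\ge\alpha_i+\gamma\alpha_i^N$. Letting $N\to\infty$ yields $\gamma\alpha_i=0$ for every $i$. □

## 3 Strong convergence

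We work under the following conditions.

(C1) $\Omega\ne\emptyset$.

(C2) $A:\mathcal H\to\mathcal H$ is monotone and $L$-Lipschitz continuous, and $B$ is maximal monotone.

(C3) $\chi_1>0$, $\kappa\in(0,1)$, $\delta\in(0,2)$, $\xi_n\ge1$, $\tau_n\ge0$, $\sum(\xi_n-1)<\infty$ and $\sum\tau_n<\infty$.

Parameters satisfying (C3) are fixed throughout. A *problem* is a quadruple $(\mathcal H,A,B,q_0)$ satisfying (C1) and (C2), with $q_0\in\mathcal H$.

**Algorithm M**

*Initialization:* Choose a weight matrix $\Pi$ and $q_0\in\mathcal H$. For $n=1,2,\dots$, perform the following steps.

*Step 1.* Compute $u_n=\sum_{i<n}\pi_{n,i}q_i$.

*Step 2.* Compute $t_n=(I+\chi_nB)^{-1}(u_n-\chi_nAu_n)$ and $g_n=u_n-t_n-\chi_n(Au_n-At_n)$.

*Step 3.* Compute $q_n=u_n-\delta\theta_ng_n$, where $\theta_n=\max\{\langle u_n-t_n,g_n\rangle,0\}/\|g_n\|^2$, and $\theta_n=0$ if $g_n=0$.

*Step 4.* Set
$$\chi_{n+1}=\min\left\{\frac{\kappa\|u_n-t_n\|}{\|Au_n-At_n\|},\ \xi_n\chi_n+\tau_n\right\},$$
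omitting the first term if $Au_n=At_n$.

Steps 2–4 are taken from [3], except that we truncate $\theta_n$ at zero and use no stopping test. Our conditions on the weights are the following.

(W1) $\lim_n\pi_{n,i}=0$ for every $i$.

(W2) $h_i=\lim_nh_{n,i}$ exists for every $i$.

(W3) $h_i>\sum_{j>i}h_j\pi_{j,i}$ for at least one $i$.

By Lemma 2.2(iv), conditions (W2) and (W3) imply $\sum_i\alpha_i=1$.

Write $d_n=u_n-q_n$, with $d_0=0$, and $D_n(p)=\|u_n-p\|^2-\|q_n-p\|^2$. The next lemma collects estimates that are essentially those of [3].

**Lemma 3.1** *For every weight matrix and every problem, the following hold.*

*(i) $D_n(p)\ge\frac{2-\delta}{\delta}\|d_n\|^2$ for all $p\in\Omega$.*

*(ii) If $n_k\to\infty$, $d_{n_k}\to0$ and $u_{n_k}\rightharpoonup z$, then $z\in\Omega$.*

*(iii) If $A+B$ is strongly monotone with zero $p$, there are $\rho<1$ and $n_0$ such that $\|q_n-p\|\le\rho\|u_n-p\|$ for $n>n_0$.*

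*Proof* We have $g_n/\chi_n\in(A+B)t_n$ and $\theta_n\langle g_n,u_n-t_n\rangle=\theta_n^2\|g_n\|^2$. Expanding the square gives

$$D_n(p)=2\delta\theta_n\langle g_n,t_n-p\rangle+\tfrac{2-\delta}{\delta}\|d_n\|^2, \tag{3.1}$$

and monotonicity proves (i).

By induction, $\min\{\chi_1,\kappa/L\}\le\chi_n\le\bar\chi:=(\chi_1+\sum\tau_j)\prod\xi_j$. The positive increments of $\{\chi_n\}$ are therefore summable, so $\chi_n$ has a positive limit. Fix $\kappa'\in(\kappa,1)$. For large $n$, Step 4 gives $\chi_n\|Au_n-At_n\|\le\kappa'\|u_n-t_n\|$. For such $n$, either $u_n=t_n\in\Omega$ and $g_n=0$, or

$$\|g_n\|\le2\|u_n-t_n\|,\qquad \theta_n\ge\tfrac{1-\kappa'}4,\qquad \|d_n\|\ge\tfrac{\delta(1-\kappa')}2\|u_n-t_n\|.$$

In (ii) it follows that $t_{n_k}\rightharpoonup z$ and $g_{n_k}/\chi_{n_k}\to0$, so $z\in\Omega$. In (iii), these bounds and (3.1) give, for some $c>0$ and all large $n$,
$$D_n(p)\ge2c(\|t_n-p\|^2+\|u_n-t_n\|^2)\ge c\|u_n-p\|^2.\qquad\square$$

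If $\Pi\ge0$ and $p\in\Omega$, convexity gives $\|q_j-p\|^2\le\sum_i\pi_{j,i}\|q_i-p\|^2-D_j(p)$. Thus all $u_n$ and $q_n$ lie within distance $\|q_0-p\|$ of $p$, and Lemma 2.1 yields

$$\sum_{j\ge1}h_{n,j}D_j(p)\le\|q_0-p\|^2,\qquad \|q_n-p\|^2\le\mathbb E_n\|q_{I_N}-p\|^2. \tag{3.2}$$

We first prove sufficiency. Unlike Halpern's iteration, the method may pull toward different old iterates at different times, and these pulls could be correlated with the current position. The proof removes that correlation by a vanishing correction.

**Theorem 3.1** *Let $\Pi\ge0$ satisfy (W1) and (W2), and consider any problem.*

*(a) If (W3) holds, then $\{q_n\}$ and $\{u_n\}$ converge strongly to $P_\Omega(a)$, where $a=\sum_i\alpha_iq_i$.*

*(b) If $\dim\mathcal H<\infty$, then they converge to a point of $\Omega$, whether or not (W3) holds.*

*Proof* By (W1), if $\{q_n\}$ converges, then $\{u_n\}$ converges to the same limit. So we consider only $\{q_n\}$.

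(a) After a translation, we may assume $P_\Omega(a)=0$. Then $0\in\Omega$ and $\langle a,z\rangle\le0$ for all $z\in\Omega$. The norms of $u_n$, $q_n$ and $a$ are at most $R:=\|q_0\|$, and we may assume $R>0$. Let $V$ be the closure of $\operatorname{span}\Omega$.

*Step 1: the steps are summable along $\Omega$.* For $z\in\Omega$, we have $2\langle d_j,z\rangle=D_j(0)-D_j(z)$. By (3.2), $\sum_jh_{n,j}|\langle d_j,z\rangle|$ is bounded in $n$. Hence, for every finite-dimensional subspace $W\subset\operatorname{span}\Omega$,

$$C_W:=\sup_n\sum_jh_{n,j}\|P_Wd_j\|<\infty,\qquad \sum_jh_j\|P_Wd_j\|\le C_W. \tag{3.3}$$

*Step 2: the correction.* Fix $\varepsilon\in(0,1)$ and choose $m$ with $\sum_{i\le m}\alpha_i\ge1-\varepsilon$. For $i\le m$, choose $v_i\in\operatorname{span}\Omega$ with $\|v_i-P_V(q_i-a)\|\le\varepsilon R$. Put $v_i=0$ for $i>m$. Then $\|v_i\|\le3R$ for all $i$.

Let $W=\operatorname{span}\{v_0,\dots,v_m\}$, and choose $N\ge m$ with $\sum_{j>N}h_j\|P_Wd_j\|\le\varepsilon R$. Define

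$$\bar v=\sum_{i\le m}\alpha_i^Nv_i,\qquad y_j=\mathbb E_jv_{I_N}-\bar v\in W.$$

Since $\sum_i\alpha_i(q_i-a)=0$, we have $\|\sum_{i\le m}\alpha_iv_i\|\le3\varepsilon R$. Also $\sum_{i\le m}(\alpha_i^N-\alpha_i)\le\varepsilon$. Therefore $\|\bar v\|\le6\varepsilon R$. Moreover, $\|y_j\|\le6R$, $y_j\to0$ by Lemma 2.2(i), and $y_j=\sum_i\pi_{j,i}y_i$ for $j>N$.

Put $\tilde q_j=q_j-y_j$ and $\tilde u_j=u_j-y_j$, both of norm at most $7R$. For $j>N$,
$$\tilde u_j=\sum_i\pi_{j,i}\tilde q_i,\qquad \|\tilde q_j\|^2=\|\tilde u_j\|^2-D_j(0)+2\langle d_j,y_j\rangle.$$
Split the sum at $N$ and use convexity together with $\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle$, as in the usual analysis of Halpern's method. This gives

$$\|\tilde q_j\|^2\le\sum_{i>N}\pi_{j,i}\|\tilde q_i\|^2+2\sum_{i\le N}\pi_{j,i}\langle\tilde q_i,\tilde u_j\rangle+2\|P_Wd_j\|\,\|y_j\|.$$

Apply Lemma 2.1 with $\phi_j=\|\tilde q_j\|^2$ for $j>N$ and $\phi_j=0$ otherwise. By (2.2), for $n>N$,

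$$\|\tilde q_n\|^2\le2\,\mathbb E_n\langle\tilde q_{I_N},\tilde u_{J_N}\rangle+2\sum_{j>N}h_{n,j}\|P_Wd_j\|\,\|y_j\|. \tag{3.4}$$

For any $M>N$, the terms with $j>M$ in the last sum total at most $C_W\sup_{j>M}\|y_j\|$. The remaining terms converge as $n\to\infty$. Letting $M\to\infty$, we see that the upper limit of that sum is at most $6\varepsilon R^2$.

*Step 3: the jump term.* For $i\le m$, put $w_i=q_i-P_V(q_i-a)$. Since $\tilde q_i=q_i-v_i+\bar v$, we have $\|\tilde q_i-w_i\|\le7\varepsilon R$. Also $\langle w_i,z\rangle=\langle a,z\rangle\le0$ for all $z\in\Omega$.

There are $r>0$ and $M\ge N$ such that $\langle w_i,\tilde u_j\rangle\le\varepsilon R^2$ whenever $i\le m$, $j>M$ and $\|d_j\|\le r$. Indeed, otherwise weak compactness, Lemma 3.1(ii) and $y_j\to0$ would give $z\in\Omega$ and $i\le m$ with $\langle w_i,z\rangle\ge\varepsilon R^2$. Consequently, $\langle\tilde q_{I_N},\tilde u_{J_N}\rangle\le50\varepsilon R^2$ on the event

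$$G=\{I_N\le m,\ J_N>M,\ \|d_{J_N}\|\le r\}.$$

By (2.2), (3.2) and Lemma 3.1(i),

$$\mathbb P_n(I_N\le m,\ J_N>M,\ \|d_{J_N}\|>r)\le\frac{\delta R^2}{(2-\delta)r^2}\,\sup_{j>M}\sum_{i\le m}\pi_{j,i}. \tag{3.5}$$

By (W1), we may enlarge $M$ so that the right side is at most $\varepsilon$. For $n>M$, the event $\{I_N\le m,\ J_N>M\}$ equals $\{I_M\le m\}$. Its probability tends to $\sum_{i\le m}\alpha_i^M\ge1-\varepsilon$. Hence $\liminf_n\mathbb P_n(G)\ge1-2\varepsilon$.

Outside $G$, the inner product is at most $49R^2$. Now (3.4) and $y_n\to0$ give
$$\limsup_n\|q_n\|^2\le2(50+98+6)\varepsilon R^2.$$
Since $\varepsilon$ is arbitrary, $q_n\to0$.

(b) By (a), we may assume that all $\alpha_i$ vanish. For $p\in\Omega$, put $\ell(p)=\limsup_n\|q_n-p\|^2$ and $r_i(p)=\|q_i-p\|^2-\ell(p)$. By (3.2), $\sum_i\alpha_i^Nr_i(p)\ge0$ for every $N$. The positive parts $r_i(p)^+$ tend to zero, and $\alpha_i^N\to0$ for each $i$. Thus

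$$\sum_i\alpha_i^N|r_i(p)|\le2\sum_i\alpha_i^Nr_i(p)^+\to0\qquad(N\to\infty).$$

Also $\sum_i\alpha_i^N\|d_i\|^2\to0$ by dominated convergence, because $\alpha_i^N\le h_i$ and $\sum_ih_i\|d_i\|^2<\infty$.

Take a dense sequence $\{p_k\}$ in $\Omega$ and put $\psi_i=\|d_i\|^2+\sum_k2^{-k}\min\{1,|r_i(p_k)|\}$. Then $\sum_i\alpha_i^N\psi_i\to0$, so $\liminf_i\psi_i=0$. Along a subsequence, $\psi_i\to0$ and $q_i\to z$, where $z\in\Omega$ by Lemma 3.1(ii). It follows that $\ell(p_k)=\|z-p_k\|^2$ for all $k$. Since $\ell$ is continuous, $\ell(z)=0$. □

We turn to necessity, for which problems with $A=0$ suffice. For these, $\{\chi_n\}$ is nondecreasing, bounded by $\bar\chi$, and independent of the problem. Steps 2 and 3 read

$$t_n+\chi_nb_n=u_n,\qquad b_n\in Bt_n,\qquad q_n=u_n-\delta\chi_nb_n. \tag{3.6}$$

The *test problem* is $\mathcal H=\mathbb R$, $A=0$, $Bx=x/(4\bar\chi)$, $q_0=1$. Its solution is $0$. For $\Pi\ge0$, all its iterates are positive and

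$$t_n\le u_n\le2q_n,\qquad \pi_{n,i}q_i\le2q_n. \tag{3.7}$$

**Lemma 3.2** *Let $\Pi\ge0$ have pairwise distinct rows. If $\{q_n\}$ converges to a solution for every finite-dimensional problem with $A=0$, then (W1) and (W2) hold.*

*Proof* Condition (W1) follows from (3.7). To prove (W2), we construct a problem in which one coordinate of $q_n$ is a nonzero multiple of $h_{n,i}$.

Given $q_0$ and arbitrary vectors $b_1,b_2,\dots$, Step 1 and the two equations in (3.6) determine $u_n,t_n,q_n$ linearly. These are the iterates for any maximal monotone operator whose graph contains the pairs $(t_n,b_n)$.

Call $B$ *strict* if $2(I+B)^{-1}-I$ has Lipschitz constant less than one. A strict operator has a zero, and distinct points of its graph satisfy $\langle t-t',b-b'\rangle>0$. Conversely, a finite set of pairs satisfying these strict inequalities lies in the graph of a strict operator. To see this, apply Kirszbraun's theorem to the map $t+b\mapsto t-b$.

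We claim that for each $N$ there is a finite-dimensional problem with strict $B$ whose first $N$ pairs $(t_n,b_n)$ are distinct. This is trivial for $N=1$. Given such a problem for $N$, add orthonormal directions $e_1,\dots,e_N$ to the space and replace $b_j$ by $b_j+\varepsilon e_j$ for $j\le N$. For small $\varepsilon>0$, the recomputed pairs still satisfy the strict inequalities. They are therefore the first $N$ pairs for a new strict operator.

The new points $q_0,\dots,q_N$ are affinely independent, since $q_j$ is the first one with a nonzero $e_j$-coordinate. If pair $N+1$ equalled pair $j\le N$, then (3.6) would give

$$u_{N+1}=u_j+c(u_j-q_j),\qquad c=\frac{\chi_{N+1}-\chi_j}{\delta\chi_j}\ge0.$$

Comparing coefficients of $q_j$ gives $\pi_{N+1,j}=-c$, so $c=0$. Then rows $N+1$ and $j$ coincide, a contradiction. The claim follows.

Now fix $i\ge1$. In the test problem, $t_i>0$ and $t_n\to0$. Choose $N\ge i$ with $t_n\le t_i/2$ for $n>N$. Form the product of the test problem and the problem given by the claim. By (3.6), the algorithm acts componentwise. So the product has a solution $p$ and a constant $c>0$ with

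$$\langle t_i-t_n,b_i-b_n\rangle\ge c\quad(n\ne i),\qquad \langle t_i-p,b_i\rangle\ge c.$$

Append one more coordinate, with $q_0'=0$, $b_i'=\varepsilon$, and $b_n'=0$ for $n\ne i$. By (2.1), $q_n'=-\delta\chi_i\varepsilon h_{n,i}$, and $|t_n'|\le2\bar\chi\varepsilon$ for all $n$. The displayed inner products change by at most $4\bar\chi\varepsilon^2$, and those not involving index $i$ do not change.

For small $\varepsilon$, the enlarged pairs together with $((p,0),0)$ thus form a monotone set. A maximal monotone extension gives a problem with exactly these iterates. Its convergence implies that $\lim_nh_{n,i}$ exists. □

For (W3), we use cones that turn through successive coordinate planes, an idea that goes back to the examples of Baillon [18] and Hundal [12]. In $\ell^2$, for $i\ge1$ and $0\le\phi\le\pi/2$, let

$$K(i,\phi)=\{x\ge0:\ x_1=\dots=x_{i-1}=0,\ \ x_i\sin\phi\le x_{i+1}\cos\phi\}.$$

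These closed convex cones decrease with $\phi$, and $K(i,\pi/2)=K(i+1,0)$. Choose integers $m_i\ge2$ with $\prod_i\cos^{m_i}(\pi/(2m_i))\ge3/4$. List the cones $K(i,j\pi/(2m_i))$, $0\le j<m_i$, in decreasing order as $K_0\supset K_1\supset\cdots$. Their intersection is $\{0\}$.

A point of $K(i,\phi)$ can be moved into the next cone by a planar rotation through an angle of at most $\pi/(2m_i)$. So there are $c_k\in(0,1]$ with $\prod_kc_k\ge3/4$ such that

$$\text{for each } z\in K_{k-1}\text{ there is a unit vector } w\in K_k\text{ with }\langle z,w\rangle\ge c_k\|z\|. \tag{3.8}$$

Let $\mathcal F$ be the family of finite sums $f=\frac12\sum_{l=0}^k\eta_l\operatorname{dist}(\cdot,K_l)^2$ with all $\eta_l>0$. The minimizers of such a sum form the cone $K_k$. The *run for $f$* means Algorithm M with $A=0$, $B=\nabla f$ and $q_0=e_1$.

**Lemma 3.3** *Let $\Pi$ be any weight matrix and let $h_1,h_2,\dots$ be nonnegative numbers. Suppose that, whenever the run for some $f\in\mathcal F$ converges to a minimizer $z$, one has*

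$$z=q_0-\sum_{i=1}^\infty h_id_i. \tag{3.9}$$

*Then there is a convex function on $\ell^2$, with Lipschitz gradient and minimized at $0$, whose run does not converge strongly to a minimizer.*

*Proof* We may assume that the run converges to a minimizer for every $f\in\mathcal F$. Put $\varepsilon_k=2^{-k-5}$ and $\eta_0=1/2$. We choose the other $\eta_k$ inductively.

Let $f_k\in\mathcal F$ have coefficients $\eta_0,\dots,\eta_k$, and let $z_k\in K_k$ be the limit of its run. Note that $z_0=e_1$. By (3.9), there is $N_k\ge k$ such that this run satisfies

$$\|q_{N_k}-z_k\|<\varepsilon_k,\qquad \Big\|q_0-\sum_{i=1}^{N_k}h_id_i-z_k\Big\|<\varepsilon_k. \tag{3.10}$$

There is $\rho_k>0$ such that (3.10) also holds in the run for $f_k+r$, whenever $r$ is convex and differentiable with $\|\nabla r(x)\|\le\rho_k\|x\|$. Indeed, only finitely many steps are involved, and nonexpansiveness of the resolvent gives $\|t_n'-t_n\|\le\|u_n'-u_n\|+\chi_n\rho_k\|t_n\|$, where primes denote the perturbed run.

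Set $\eta_{k+1}=\frac12\min\{\eta_k,\rho_k\}$. Then $\sum_{l>k}\eta_l\le\rho_k$ and $\sum_l\eta_l\le1$.

The gradient of $\frac12\operatorname{dist}(\cdot,K_l)^2$ at $x$ is $x-P_{K_l}x$. It has norm at most $\|x\|$ and belongs to the polar cone of $K_l$. Thus (3.10) holds for $f_{k+1}$, and in that run $\langle d_i,w\rangle\le0$ for all $w\in K_{k+1}$. Choose $w\in K_{k+1}$ for $z_k$ as in (3.8). Since $h_i\ge0$, relations (3.9) and (3.10) give

$$\|z_{k+1}\|\ge\langle z_{k+1},w\rangle\ge\Big\langle q_0-\sum_{i=1}^{N_k}h_id_i,\ w\Big\rangle\ge c_{k+1}\|z_k\|-\varepsilon_k.$$

Hence $\|z_k\|\ge3/4-1/16$ for all $k$.

The function $f=\frac12\sum_{l\ge0}\eta_l\operatorname{dist}(\cdot,K_l)^2$ has a 1-Lipschitz gradient and the unique minimizer $0$. Its run satisfies (3.10) for every $k$, so $\|q_{N_k}\|\ge1/2$ for every $k$. □

**Corollary 3.1** *Let $\Pi\ge0$. If all $\alpha_i$ in (2.3) vanish for some choice of $S$, then the conclusion of Lemma 3.3 holds. This is the case whenever every column of $\Pi$ is summable.*

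*Proof* If $q_n\to z$, then $\sum_i\alpha_i^Nq_i\to z$, since these are averages whose individual weights tend to zero. Lemma 2.2(ii) gives (3.9). The last assertion is Lemma 2.2(iii). □

We can now state the characterization.

**Theorem 3.2** *Let $\Pi\ge0$ have pairwise distinct rows.*

*(a) The sequence $\{q_n\}$ converges to a solution for every finite-dimensional problem if and only if (W1) and (W2) hold.*

*(b) It converges strongly to a solution for every problem if and only if (W1), (W2) and (W3) hold. The limit is then $P_\Omega(\sum_i\alpha_iq_i)$.*

*Both equivalences remain true if only problems with $A=0$ are admitted.*

*Proof* Theorem 3.1 gives sufficiency and the limit. Lemma 3.2 gives the necessity of (W1) and (W2). If (W2) holds and (W3) fails, then all $\alpha_i$ vanish, and Corollary 3.1 applies. □

**Remark 3.1**

(i) The rows are distinct whenever $\pi_{n,n-1}>0$ for all $n$. The hypothesis excludes only methods that are designed to evaluate the same point twice.

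(ii) Take $A=0$, $\xi_n=1$ and $\tau_n=0$. Then $q_n=Tu_n$, where $T$ ranges over all $\delta/2$-averaged mappings with a fixed point. So Theorem 3.2 characterizes strong convergence of Mann's process for averaged mappings, and in particular for firmly nonexpansive ones.

## 4 R-linear convergence

Recall that $x_n\to p$ *R-linearly* if $\|x_n-p\|\le C\rho^n$ for some $C>0$ and $\rho<1$. For $\Pi\ge0$, define

$$\sigma_0=1,\qquad \sigma_n=\tfrac12\sum_{i<n}\pi_{n,i}\sigma_i.$$

Then $\sigma_n=\mathbb E_n2^{-T}$, where $T$ now denotes the number of steps the chain takes to reach $0$.

**Theorem 4.1** *For $\Pi\ge0$, the following are equivalent.*

*(a) $\{q_n\}$ converges R-linearly to the solution whenever $A+B$ is strongly monotone.*

*(b) $\{q_n\}$ converges R-linearly to $0$ on the test problem.*

*(c) $\limsup_n\sigma_n^{1/n}<1$.*

*Proof* Clearly (a) implies (b). On the test problem, (3.7) gives $q_n\ge\sigma_n$ by induction, so (b) implies (c).

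Assume (c), and take $\rho$ and $n_0$ from Lemma 3.1(iii). We may write $\rho=2^{-s}$ with $0<s\le1$. Then $\|q_j-p\|\le\rho\sum_i\pi_{j,i}\|q_i-p\|$ for $j>n_0$, and the same holds without $\rho$ for $1\le j\le n_0$. The chain visits at most $n_0$ of the latter states. Iterating and applying Jensen's inequality, we obtain

$$\|q_n-p\|\le\|q_0-p\|\,\mathbb E_n\rho^{T-n_0}\le\|q_0-p\|\,\rho^{-n_0}\sigma_n^s.$$

This proves (a). □

The next theorem shows that the properties in Theorems 3.2(b) and 4.1 exclude each other. It does not require distinct rows.

**Theorem 4.2** *Let $\Pi\ge0$.*

*(a) If $\{q_n\}$ converges strongly to a solution for every problem, then $\sum_nq_n=\infty$ on the test problem. In particular, convergence on that problem is not R-linear.*

*(b) If (W1)–(W3) hold, then on every problem either $a=\sum_i\alpha_iq_i$ is itself a solution, or $\sum_n\|u_n-P_\Omega(a)\|=\infty$.*

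*Proof* (a) If $\sum_nq_n<\infty$, then (3.7) shows that every column of $\Pi$ is summable. Corollary 3.1 contradicts the hypothesis.

(b) Let $p=P_\Omega(a)$ and suppose that $\sum_n\|u_n-p\|<\infty$. Since $\|d_n\|\le2\|u_n-p\|$ and $0\le h_{n,i}\le1$, dominated convergence in (2.1) gives $p=q_0-\sum_ih_id_i$. By Lemma 2.2(ii), $p=\lim_N\sum_i\alpha_i^Nq_i$. The probability vectors $\alpha^N$ converge coordinatewise to the probability vector $\alpha$, hence in $\ell^1$. Therefore $p=a$. □

Inertial rules such as (1.3) have negative weights. For these, we obtain an incompatibility with linear convergence on piecewise quadratic problems.

**Theorem 4.3** *Let $\Pi$ be a real weight matrix such that $\liminf_nh_{n,i}\ge0$ and $H_i:=\sup_n|h_{n,i}|<\infty$ for every $i$, and $\limsup_iH_i^{1/i}\le1$. Suppose that $\{u_n\}$ converges R-linearly to a solution for every finite-dimensional problem with $A=0$ and $B=\nabla f$, where $f$ is differentiable, convex and piecewise quadratic. Then the conclusion of Lemma 3.3 holds.*

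*Proof* Choose a subsequence along which $h_{n,i}\to h_i\ge0$ for all $i$, and let $f\in\mathcal F$. For some $d$, each cone occurring in $f$ is the product of a polyhedral cone in $\mathbb R^d$ and the nonnegative orthant in the remaining coordinates. The run therefore stays in $\mathbb R^d$, where $f$ is piecewise quadratic.

Thus $u_n$ converges R-linearly to a minimizer $z$. By Lemma 3.1(i), $q_n\to z$ and $\|d_n\|\le2\|u_n-z\|$. Hence $\sum_iH_i\|d_i\|<\infty$, and dominated convergence in (2.1) gives (3.9). □

**Remark 4.1** The necessity and incompatibility results concern weights fixed in advance and the whole sequence of iterates. They do not cover weights computed from the iterates, such as those that yield linear rates for contractions in [19]. Nor do they cover methods that report only a subsequence.

## 5 Examples

**Example 5.1 (Halpern weights)** For $n\ge2$, let $u_n=\beta_nq_0+(1-\beta_n)q_{n-1}$ with $\beta_n\in[0,1)$. For $q_0=0$, this is (1.4) with $s_1=0$ and no inertia, after $\delta$ is replaced by $\varphi\delta$. Here $h_{n,i}=\prod_{j=i+1}^n(1-\beta_j)$ for $1\le i\le n$. Conditions (W1)–(W3) reduce to the classical conditions $\beta_n\to0$ and $\sum\beta_n=\infty$, and then $\alpha_0=1$.

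On the test problem, $q_n\le\rho(\beta_n+q_{n-1})$ for some $\rho<1$. So $q_n=O(\beta_n)$ whenever $\beta_{n+1}/\beta_n\to1$. Rates such as $1/(n\log n)$, at the edge of Theorem 4.2(a), are therefore attained.

If the anchor is replaced by the current output at infinitely many prescribed times, every column has finite support. By Corollary 3.1, strong convergence is then lost on some problem, however rare the restarts are.

**Example 5.2 (Relaxed inertial rules)** Start (1.2) from $s_0=s_1=q_0$, with $0<\varphi<1$, $\zeta\ge0$ and $\varphi(1+\zeta)<1$. By (1.5), the weights are nonnegative and every column decays geometrically. Corollary 3.1 applies.

For (1.3) with $0\le\zeta<1$ and the same start, replace $\delta$ by $\varphi\delta$, so that $q_n=s_{n+1}$. Then
$$q_n-\zeta q_{n-1}=(1-\zeta)q_0-\sum_{i=1}^nd_i.$$
Every convergent run thus satisfies (3.9) with $h_i=1/(1-\zeta)$, and Lemma 3.3 applies.

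Consequently, for all parameters admitted in [3], each of these two iterations, run without a stopping test, fails to converge strongly to a solution on some problem.

**Example 5.3 (Weighted means)** Let $u_{n+1}=(1-\lambda_n)u_n+\lambda_nq_n$ with $\lambda_n\in(0,1]$, and put $\lambda_0=1$. Then $h_i=\lambda_i$ and
$$\alpha_i=\lambda_i\prod_{j>i}(1-\lambda_j)=\lim_n\pi_{n,i}.$$
So (W1) and (W3) are incompatible. The arithmetic mean $\pi_{n,i}=1/n$ belongs to this family. It shows that non-summable columns do not suffice for strong convergence.

**Example 5.4 (Time-invariant memory)** Let $c_k\ge0$, $c_1>0$ and $\sum_{k\ge1}c_k=1$. Consider

$$u_n=\sum_{k\ge1}c_kq_{n-k},\qquad q_i:=q_0\ \text{ for } i<0.$$

The renewal theorem [20] gives $h_{n,i}\to1/m$ for $i\ge1$, where $m=\sum_kkc_k\in[1,\infty]$ is the mean delay. Thus (W1) and (W2) always hold. If $m<\infty$, every column is summable. If $m=\infty$, then $\alpha_0=1$.

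Hence this method converges strongly on every problem if and only if its mean delay is infinite, and its limit is then $P_\Omega(q_0)$.

## 6 Conclusions

For prescribed nonnegative weights with distinct rows, conditions (W1)–(W3) decide strong convergence of the mean value projection and contraction algorithm, and of Mann's process for averaged mappings. Every such method that converges strongly on all problems selects the solution nearest to an implicit anchor. Unless that anchor is already a solution, the errors are not summable. Within this class, the conflict between strong and R-linear convergence suggested in [3] cannot be removed by any choice of weights. We leave open the characterization of weak convergence in infinite dimension and a full characterization for signed weights.

## References

1. He, B.S.: A class of projection and contraction methods for monotone variational inequalities. Appl. Math. Optim. **35**, 69–76 (1997)
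2. Gibali, A., Thong, D.V., Vinh, N.T.: Three new iterative methods for solving inclusion problems and related problems. Comput. Appl. Math. **39**, 187 (2020)
3. Tan, B., Qin, X.: On relaxed inertial projection and contraction algorithms for solving monotone inclusion problems. Adv. Comput. Math. **50**, 59 (2024)
4. Mann, W.R.: Mean value methods in iteration. Proc. Amer. Math. Soc. **4**, 506–510 (1953)
5. Combettes, P.L., Pennanen, T.: Generalized Mann iterates for constructing fixed points in Hilbert spaces. J. Math. Anal. Appl. **275**, 521–536 (2002)
6. Combettes, P.L., Glaudin, L.E.: Quasi-nonexpansive iterations on the affine hull of orbits: from Mann's mean value algorithm to inertial methods. SIAM J. Optim. **27**, 2356–2380 (2017)
7. Contreras, J.P., Cominetti, R.: Optimal error bounds for non-expansive fixed-point iterations in normed spaces. Math. Program. **199**, 343–374 (2023)
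8. Halpern, B.: Fixed points of nonexpanding maps. Bull. Amer. Math. Soc. **73**, 957–961 (1967)
9. Suzuki, T.: A sufficient and necessary condition for Halpern-type strong convergence to fixed points of nonexpansive mappings. Proc. Amer. Math. Soc. **135**, 99–106 (2007)
10. Genel, A., Lindenstrauss, J.: An example concerning fixed points. Israel J. Math. **22**, 81–86 (1975)
11. Güler, O.: On the convergence of the proximal point algorithm for convex minimization. SIAM J. Control Optim. **29**, 403–419 (1991)
12. Hundal, H.S.: An alternating projection that does not converge in norm. Nonlinear Anal. **57**, 35–61 (2004)
13. Bauschke, H.H., Tung, T.T.: Cesàro means of firmly nonexpansive iterates need not converge strongly. arXiv:2605.25491 (2026)
14. FISTA converges only weakly. Preprint, arXiv:2612.10287 (2026)
15. Bauschke, H.H., Combettes, P.L.: Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd edn. Springer (2017)
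16. Cominetti, R., Soto, J.A., Vaisman, J.: On the rate of convergence of Krasnosel'skiĭ–Mann iterations and their connection with sums of Bernoullis. Israel J. Math. **199**, 757–772 (2014)
17. Kemeny, J.G., Snell, J.L., Knapp, A.W.: Denumerable Markov Chains, 2nd edn. Springer (1976)
18. Baillon, J.-B.: Un exemple concernant le comportement asymptotique de la solution du problème $du/dt+\partial\varphi(u)\ni0$. J. Funct. Anal. **28**, 369–376 (1978)
19. Tran-Dinh, Q., Anh, P.N., Tien, H.M.: Provable parameter-free fixed-point algorithms with linear convergence rates. arXiv:2608.09022 (2026)
20. Erdős, P., Feller, W., Pollard, H.: A property of power series with positive coefficients. Bull. Amer. Math. Soc. **55**, 201–204 (1949)
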